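# A Short Proof of Anytime-Valid Causal Inference under the Mixture Adaptive Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Managers who run bandit experiments want to watch the estimated treatment effect as data arrive and stop when the evidence suffices. The Mixture Adaptive Design (MAD) of Liang and Bojinov (2023) supports this by randomizing unit $t$ uniformly with probability $\delta_t$ and otherwise following an arbitrary bandit algorithm. Their main theorem gives a shrinking asymptotic confidence sequence for the Average Treatment Effect (ATE) when $\delta_t=\omega(t^{-1/4})$. Its proof rests on (1) a strong Gaussian approximation for martingales and (2) a strong law for the variance estimator. This paper gives a proof that needs neither. A single supermartingale bounds both the estimation error and the unobserved variance in terms of the observed sum of squares, and the only probabilistic tools are Ville's inequality and the first Borel–Cantelli lemma. The same proof allows $\delta_t=t^{-a}$ for every $a<1/2$, and an example shows that the theorem fails for $a>1/2$.

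## 1 Introduction

Online experiments expose customers to changes that may harm them. A manager can limit the exposure by using a multi-armed bandit, which moves traffic away from poor treatments, and by using a confidence sequence, which permits early stopping. However, the two tools are hard to combine. As a bandit abandons an arm, the inverse propensity weights for that arm grow without bound.

To resolve this tension, Liang and Bojinov (2023) introduced the MAD, which keeps every assignment probability above a slowly vanishing floor. Their Theorem 1 states that the usual inverse propensity estimator, with an explicit half-width, then forms an asymptotic confidence sequence whose width tends to zero.

The design is elementary, but the proof is not. It verifies a Lindeberg-type condition in order to use the martingale theory of Waudby-Smith et al. (2024). That theory couples the estimator to a Gaussian process through the invariance principle of Strassen (1967), and then applies Ville's inequality to the Gaussian mixture martingale of Robbins (1970). Finally, a martingale strong law justifies replacing the unknown variance bound by its estimate.

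### 1.1 Our Contributions

We prove the theorem directly. The complete argument is Appendix A, which takes about a page. Of the ingredients just listed, it keeps only Ville's inequality. Intuitively, the half-width exceeds the estimation error by a factor that tends to infinity, so it is enough to control the error and the variance up to constants. One Taylor expansion controls both at once.

The proof needs less exploration than the original and covers multiple arms and batches with only a change of notation. Two complements, which the proof does not use, explain the role of the nominal level (Proposition 4) and show that the exponent $1/2$ cannot be raised (Example 2).

Section 2 reviews earlier work, and Sections 3 and 4 recall the setting and the design. Section 5 states the results, Section 6 discusses the choice of $\delta_t$, and Section 7 concludes. The proofs follow in the Supplementary Material.

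## 2 Background and Related Work

### 2.1 Inference in Bandit Experiments

Howard et al. (2021) and Ham et al. (2023) give confidence sequences for the ATE when assignment probabilities have a fixed positive lower bound. Waudby-Smith et al. (2022) avoid such a bound for outcomes in a known range, using different intervals from those studied here. The MAD lets the lower bound vanish and does not require the range to be known.

The only proof of the MAD theorem that we know of is the original one. Molitor and Gold (2025) adapt it to a covariate-adjusted estimator under the same condition on $\delta_t$. Lindon and Kallus (2026) also use strong approximation, in a design-based problem with delayed outcomes.

### 2.2 Anytime-Valid Inference

We use the same notion of validity as Liang and Bojinov, which is due to Waudby-Smith et al. (2024).

**Definition 1 (Confidence Sequence).** Random intervals $(C_t)_{t\ge1}$ form an exact $(1-\alpha)$ confidence sequence (CS) for $(\mu_t)$ if $\mathbb P(\mu_t\in C_t\text{ for all }t\ge1)\ge1-\alpha$.

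**Definition 2 (Asymptotic Confidence Sequence).** The intervals $(\hat\mu_t\pm\hat V_t)$ form a $(1-\alpha)$ asymptotic CS for $(\mu_t)$ if $\hat V_t/V_t^*\to1$ almost surely for some exact $(1-\alpha)$ CS $(\hat\mu_t\pm V_t^*)$. The exact CS may depend on unknown quantities.

We obtain the exact CS by widening finitely many initial intervals. This device is not new. Cai, Hu and Ramdas (2027, Section 4.3) use it for confidence bands, and Ge and Liu (2026, Example 3.1) use a similar construction for Gaussian means.

### 2.3 Exponential Supermartingales

Our proof varies a familiar argument based on the inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ (Cesa-Bianchi, Mansour and Stoltz 2007; Fan, Grama and Liu 2015). The closest version we know is in Girard et al. (2025, Proposition B.1), where a martingale is compensated by its observed, uncentered squares. Bercu and Touati (2008) subtract both the observed and the predictable quadratic variation in the exponent. We instead give the predictable term a *positive* sign, which removes the need for a separate variance argument.

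Applying Ville's inequality on a geometric grid is the classical route to iterated-logarithm bounds (Darling and Robbins 1967; Stout 1970; de la Peña, Klass and Lai 2004; Howard et al. 2021). A bound like our Lemma A.1 could also be assembled from Stout's martingale law of the iterated logarithm and a strong law. We use neither result.

## 3 Problem Setting

Unit $i=1,2,\dots$ has potential outcomes $Y_i(0)$ and $Y_i(1)$, receives a treatment $W_i\in\{0,1\}$, and reveals $Y_i=Y_i(W_i)$. The analysis is design-based: we condition on all potential outcomes and treat them as fixed real numbers. Write $H_t=\{W_i,Y_i\}_{i=1}^t$ for the history and $\mathcal F_i=\sigma(H_{i-1})$ for the information available before unit $i$ is assigned. The estimand is the ATE among the first $t$ units,
$$\bar\tau_t=\frac1t\sum_{i=1}^t\tau_i,\qquad \tau_i=Y_i(1)-Y_i(0).$$

## 4 The Mixture Adaptive Design

Let $p_t^{\mathcal A}(w)$ be the probability, possibly zero, with which an algorithm $\mathcal A$ would choose $w$ after seeing $H_{t-1}$.

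**Definition 3 (MAD; Liang and Bojinov 2023).** Given a deterministic sequence $\delta_t\in(0,1]$, the MAD assigns treatments according to
$$p_t(w):=\mathbb P(W_t=w\mid\mathcal F_t)=\frac{\delta_t}{2}+(1-\delta_t)\,p_t^{\mathcal A}(w).$$

The ATE is estimated by $\hat{\bar\tau}_t=t^{-1}\sum_{i\le t}\hat\tau_i$, where
$$\hat\tau_i=\frac{\mathbf 1\{W_i=1\}Y_i}{p_i(1)}-\frac{\mathbf 1\{W_i=0\}Y_i}{p_i(0)}.$$
The variance bound and its estimate are
$$\sigma_i^2=\frac{Y_i(1)^2}{p_i(1)}+\frac{Y_i(0)^2}{p_i(0)},\qquad
\hat\sigma_i^2=\frac{\mathbf 1\{W_i=1\}Y_i^2}{p_i(1)^2}+\frac{\mathbf 1\{W_i=0\}Y_i^2}{p_i(0)^2}.$$
Their cumulative sums are $S_t=\sum_{i\le t}\sigma_i^2$ and $\hat S_t=\sum_{i\le t}\hat\sigma_i^2$.

## 5 Theoretical Guarantees of the MAD

### 5.1 Inferential Guarantees

The two assumptions are those of Liang and Bojinov.

**Assumption 1 (Bounded Potential Outcomes).** $\limsup_{t\to\infty}|Y_t(w)|<\infty$ for each $w$. Equivalently, $M:=\sup_{t,w}|Y_t(w)|<\infty$.

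**Assumption 2 (At Least Linear Variance Growth).** Almost surely, $\sum_{i\le t}\operatorname{Var}(\hat\tau_i\mid\mathcal F_i)=\Omega(t)$. The implied constants may depend on the sample path.

**Theorem 1.** *Fix $\alpha\in(0,1)$, $\eta>0$ and any algorithm $\mathcal A$, and set*
$$\hat V_t=\sqrt{\frac{2(\hat S_t\eta^2+1)}{t^2\eta^2}\log\left(\frac{\sqrt{\hat S_t\eta^2+1}}{\alpha}\right)}.\tag{1}$$
*Suppose that Assumptions 1 and 2 hold and that $1/\delta_t=O(t^a)$ for some $a\in[0,1/2)$. Then $(\hat{\bar\tau}_t\pm\hat V_t)$ is a $(1-\alpha)$ asymptotic CS for $\bar\tau_t$, and $\hat V_t\to0$ almost surely.*

*Moreover, almost surely the intervals contain $\bar\tau_t$ for all large $t$, and the exact CS can be chosen with $V_t^*=\hat V_t$ after a non-random time.*

The condition $\delta_t=\omega(t^{-1/4})$ means $1/\delta_t=o(t^{1/4})$. Hence the case $a=1/4$ contains Theorem 1 of Liang and Bojinov in full.

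Appendix A gives the proof. In outline, the cumulative error $t|\hat{\bar\tau}_t-\bar\tau_t|$ is at most of order $(\hat S_t\log\log\hat S_t)^{1/2}$, while $t\hat V_t\sim(\hat S_t\log\hat S_t)^{1/2}$. The intervals therefore miss only finitely often, and widening an initial segment makes them exact.

The stopping guarantees of Liang and Bojinov, their Theorems 2 and 3, follow at once.

**Corollary 2.** *In the setting of Theorem 1, suppose $\bar\tau_t\to c\ne0$. Then, almost surely, both $(\hat{\bar\tau}_t\pm\hat V_t)$ and any exact counterpart in Definition 2 exclude zero for all large $t$.*

#### 5.1.1 Inference for Multiple Treatments and Batches

Suppose there are $K\ge2$ arms and units arrive in batches of fixed size $B\ge1$. Given the earlier batches, the units in batch $j$ are assigned independently with probabilities $\delta_j/K+(1-\delta_j)p_j^{\mathcal A}(w)$. Number the units consecutively, and define the estimand and estimators as above with two distinct arms $w,w'$ in place of $1,0$. After $b$ batches, the batched interval of Liang and Bojinov has center $\hat{\bar\tau}_{bB}$. Its half-width is (1) with $b$ in place of $t$ and $\hat S_{bB}/B^2$ in place of $\hat S_t$.

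**Corollary 3.** *Suppose the potential outcomes are bounded and $1/\delta_j=O(j^a)$ for some $a\in[0,1/2)$. Suppose also that the conditional variances of the first $b$ batch averages of $\hat\tau_i$ sum to $\Omega(b)$ almost surely. Then the conclusions of Theorem 1 and Corollary 2 hold for the batched intervals and the target $\bar\tau_{bB}$.*

#### 5.1.2 Connections to Exact Anytime-Valid Inference

Since $V_t^*$ and $\hat V_t$ eventually coincide, Theorem 1 also meets the stronger definition of Ge and Liu (2026), which requires the reported intervals eventually to contain the exact ones.

However, Definition 2 places no bound on how long the approximation takes to become accurate. Indeed, our proof shows that the same intervals satisfy it at every level. This is a limitation of the statement, however it is proved, and it leaves open what the $\alpha$ in (1) controls. The next result answers this for small $\eta$, that is, for intervals tuned to a long experiment.

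**Proposition 4.** *In the setting of Theorem 1, with the design held fixed as $\eta$ varies,*
$$\liminf_{\eta\downarrow0}\ \mathbb P\left(|\hat{\bar\tau}_t-\bar\tau_t|<\hat V_t\text{ for all }t\ge1\right)\ge1-\alpha.$$

Limits of this kind have been obtained from invariance principles (Robbins and Siegmund 1970; Bibaut, Kallus and Lindon 2022; Waudby-Smith et al. 2024). Appendix C instead applies Robbins' mixture to a supermartingale with a cubic correction. Ramdas and Martinez-Taboada (2026) likewise retain a cubic term to avoid inflating the variance coefficient.

## 6 Implications for Setting $\delta_t$

*Example 1: Exploring less.* With $\delta_t=t^{-a}$ and $a<1$, the expected number of uniformly randomized units among the first $T$ is of order $T^{1-a}$. Moving from $a=0.24$ to $a=0.49$ lowers this from $T^{0.76}$ to $T^{0.51}$, and Theorem 1 still applies. The intervals may be wider and may take longer to become reliable.

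*Example 2: Exploring too little.* The theorem fails for $\delta_t=t^{-a}$ with $a>1/2$. Let $\mathcal A$ always choose arm $0$, and let $Y_i(0)=0$ for all $i$. Let $Y_i(1)=1$ when $i$ is a perfect square, and $Y_i(1)=0$ otherwise. Assumption 1 is clear, and Assumption 2 holds because
$$\sum_{i\le t}\operatorname{Var}(\hat\tau_i\mid\mathcal F_i)=\sum_{j\le\sqrt t}(2j^{2a}-1)\ge\lfloor\sqrt t\rfloor^2.$$
Since $\sum_j\mathbb P(W_{j^2}=1)=\frac12\sum_jj^{-2a}<\infty$, almost surely only finitely many $\hat\tau_i$ are nonzero. Thus $t\hat{\bar\tau}_t$ and $t\hat V_t$ are eventually constant, while $t\bar\tau_t=\lfloor\sqrt t\rfloor\to\infty$. Any intervals $(\hat{\bar\tau}_t\pm V_t^*)$ with $\hat V_t/V_t^*\to1$ therefore miss $\bar\tau_t$ for all large $t$.

## 7 Conclusion

The validity of the MAD follows from one elementary supermartingale, without Gaussian approximation or consistent variance estimation. The argument also identifies $1/2$ as the critical exponent for the decay of exploration under Assumptions 1 and 2. We have not treated the boundary case $a=1/2$.

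---

# SUPPLEMENTARY MATERIAL

## A Proof of Theorem 1

We use the inequality of Ville (1939): a nonnegative supermartingale with $L_0=1$, on a finite or infinite horizon, satisfies $\mathbb P(\exists t:L_t\ge x)\le1/x$ for every $x>0$. All supermartingales below are with respect to the history $(H_t)$.

Let $D_t=\sum_{i\le t}(\hat\tau_i-\tau_i)=t(\hat{\bar\tau}_t-\bar\tau_t)$. Exactly one of the indicators in $\hat\tau_i$ equals one, and $|\hat\tau_i|\le2M/\delta_i$. Hence, for a non-random constant $C>0$ and all $i\ge1$,
$$\mathbb E[\hat\tau_i\mid\mathcal F_i]=\tau_i,\qquad
\hat\tau_i^2=\hat\sigma_i^2,\qquad
\mathbb E[\hat\tau_i^2\mid\mathcal F_i]=\sigma_i^2,\qquad
|\hat\tau_i|\le Ci^a.\tag{2}$$
In particular $\sigma_i^2\ge\operatorname{Var}(\hat\tau_i\mid\mathcal F_i)$, so Assumption 2 gives
$$S_t=\Omega(t)\quad\text{almost surely.}\tag{3}$$
Nothing else about the design is used.

**Lemma A.1.** *Almost surely, for all large $t$,*
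$$S_t\le5\hat S_t\qquad\text{and}\qquad|D_t|\le9\sqrt{\hat S_t\log\log(6\hat S_t)}.$$

*Proof.* Since $e^{x-2x^2}=1+x-\frac32x^2+O(|x|^3)$ near zero, there is $r>0$ such that
$$e^{x-2x^2}\le1+x-x^2\qquad\text{for }|x|\le r.$$
Whenever $|\lambda|Ci^a\le r$, taking $x=\lambda\hat\tau_i$ and using (2) gives
$$\mathbb E\left[e^{\lambda\hat\tau_i-2\lambda^2\hat\sigma_i^2}\,\middle|\,\mathcal F_i\right]\le1+\lambda\tau_i-\lambda^2\sigma_i^2\le e^{\lambda\tau_i-\lambda^2\sigma_i^2}.$$
Therefore
$$L_t(\lambda)=\exp\left\{\lambda D_t+\lambda^2(S_t-2\hat S_t)\right\},\qquad L_0(\lambda)=1,$$
is a supermartingale over the non-random range of times with $|\lambda|Ct^a\le r$.

For integers $k\ge2$, put $\lambda_k=2\sqrt{e^{-k}\log k}$. By Ville's inequality, the probability that $L_t(\lambda_k)$ or $L_t(-\lambda_k)$ reaches $k^2$ within this range is at most $2/k^2$. By the Borel–Cantelli lemma, almost surely, for all large $k$,
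$$\lambda_k|D_t|+\lambda_k^2(S_t-2\hat S_t)\le2\log k=\tfrac12\lambda_k^2e^k
\qquad\text{for every $t$ with }\lambda_kCt^a\le r.\tag{4}$$

Fix a sample path on which (3) and (4) hold. Put $U_t=S_t+\hat S_t$ and choose $k=\lfloor\log U_t\rfloor$. By (3), $t=O(U_t)$, so $k\to\infty$ as $t\to\infty$. For large $t$,
$$e^k\le U_t,\qquad\lambda_k^2\le\frac{4e\log\log U_t}{U_t}.\tag{5}$$
Hence $\lambda_k^2t^{2a}=O(U_t^{2a-1}\log\log U_t)\to0$, and (4) applies with this $k$ for all large $t$. Multiplying (4) by $2/\lambda_k^2$ and using $e^k\le S_t+\hat S_t$ gives
$$\frac{2|D_t|}{\lambda_k}+S_t\le5\hat S_t.$$
Both terms on the left are nonnegative. Thus $S_t\le5\hat S_t$, so that $\hat S_t\le U_t\le6\hat S_t$. Also, by (5),
$$|D_t|\le\tfrac52\lambda_k\hat S_t\le5\sqrt e\,\sqrt{\hat S_t\log\log(6\hat S_t)},$$
and $5\sqrt e<9$. ∎

*Proof of Theorem 1.* By (3) and Lemma A.1, $\hat S_t\to\infty$ almost surely. Hence, by (1),
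$$(t\hat V_t)^2=(\hat S_t+\eta^{-2})\log\frac{\eta^2\hat S_t+1}{\alpha^2}\sim\hat S_t\log\hat S_t.\tag{6}$$
Since $\hat S_t\le C^2t^{1+2a}$ by (2), it follows that $\hat V_t^2=O(t^{2a-1}\log t)\to0$ almost surely.

Comparing (6) with Lemma A.1 shows that $|D_t|/(t\hat V_t)\to0$ almost surely. The events
$$E_m=\left\{|\hat{\bar\tau}_t-\bar\tau_t|<\hat V_t\text{ for all }t\ge m\right\}$$
therefore increase to an event of probability one. Choose a non-random $m$ with $\mathbb P(E_m)\ge1-\alpha$, and set
$$V_t^*=\begin{cases}3Ct^a,&t<m,\\ \hat V_t,&t\ge m.\end{cases}$$
By (2), both $|\hat\tau_i|$ and $|\tau_i|$ are at most $Ci^a$, so $|\hat{\bar\tau}_t-\bar\tau_t|\le2Ct^a$ always. Thus, on $E_m$, the interval $(\hat{\bar\tau}_t\pm V_t^*)$ contains $\bar\tau_t$ for every $t\ge1$. These intervals form an exact $(1-\alpha)$ CS, and $\hat V_t/V_t^*=1$ for $t\ge m$. ∎

## B Proofs of Corollaries 2 and 3

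*Proof of Corollary 2.* Almost surely, $|\hat{\bar\tau}_t-\bar\tau_t|<\hat V_t$ for large $t$ and $\hat V_t\to0$. Hence $\hat{\bar\tau}_t\to c$. Any $V_t^*$ as in Definition 2 also tends to zero, so the endpoints of both intervals converge to $c\ne0$. ∎

*Proof of Corollary 3.* By independence within a batch, conditioning on earlier units of the same batch does not change a unit's assignment probabilities. So (2) holds, because $|\hat\tau_i|\le KM/\delta_{\lceil i/B\rceil}=O(i^a)$.

The conditional variances of the first $b$ batch averages sum to at most $S_{bB}/B^2$. Thus $S_{bB}=\Omega(b)$, and (3) follows because $S_t$ is nondecreasing. Appendix A therefore applies to the sequence of units.

Substitution in (1) shows that the batched interval is the unit-level interval at time $t=bB$ with parameter $\eta/B$. The conclusions of Theorem 1 pass to this subsequence, and the proof of Corollary 2 applies unchanged. ∎

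## C Proof of Proposition 4

Write $h_t=Ct^a$. Since $e^{x-x^2/2-|x|^3}=1+x-x^3/3-|x|^3+O(x^4)$ near zero, there is $\rho>0$ such that the left side is at most $1+x$ for $|x|\le\rho$. As in Lemma A.1,
$$G_t(\lambda)=\mathbf 1\{|\lambda|h_t\le\rho\}\exp\Big\{\lambda D_t-\tfrac12\lambda^2\hat S_t-|\lambda|^3\sum_{i\le t}|\hat\tau_i|^3\Big\},\qquad G_0(\lambda)=1,$$
is a nonnegative supermartingale, because the indicator is non-random and nonincreasing in $t$. By Tonelli's theorem, so is its average $G_t$ over $\lambda\sim N(0,\eta^2)$.

Fix $z,\varepsilon>0$, take $\eta\le1/2$, and put
$$A_t=\hat S_t+\eta^{-2},\qquad
u_t=t\hat V_t=\sqrt{2A_t\log(\eta\sqrt{A_t}/\alpha)},\qquad
\ell_t=\frac{u_t}{A_t}+\frac{z}{\sqrt{A_t}}.$$
Then $\ell_t\le C'\sqrt{(\log A_t)/A_t}$, where $C'$ depends only on $z$ and $\alpha$. By (3) and Lemma A.1, $\sup_t t/(1+\hat S_t)<\infty$ almost surely. Hence there is an almost surely finite $R$, not depending on $t$ or $\eta$, such that
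$$\max\{\ell_th_t,\ \ell_t^3h_t\hat S_t\}\le R\,A_t^{a-1/2}(\log A_t)^{3/2}.$$
As $A_t\ge\eta^{-2}$, the right side tends to zero uniformly in $t$ when $\eta\downarrow0$. So the event
$$Q_\eta=\{\ell_th_t\le\rho\text{ and }\ell_t^3h_t\hat S_t\le\varepsilon\text{ for all }t\ge1\}$$
has probability tending to one.

Suppose that $Q_\eta$ occurs and that $|D_t|\ge u_t$ for some $t$. Using $\sum_{i\le t}|\hat\tau_i|^3\le h_t\hat S_t$, we obtain
$$G_t\ge\frac{e^{-\varepsilon}}{\eta\sqrt{2\pi}}\int_{-\ell_t}^{\ell_t}e^{\lambda D_t-\lambda^2A_t/2}\,d\lambda
\ge\frac{e^{-\varepsilon}}{\eta\sqrt{2\pi}}\int_{-\ell_t}^{\ell_t}e^{\lambda u_t-\lambda^2A_t/2}\,d\lambda
\ge\frac{e^{-\varepsilon}(2\Phi(z)-1)}{\alpha},$$
where $\Phi$ is the standard normal distribution function. The second inequality holds because, on a symmetric interval, $e^{\lambda D_t}$ can be replaced by $\cosh(\lambda D_t)$, which increases with $|D_t|$. For the third, restrict the integral to $|\lambda-u_t/A_t|\le z/\sqrt{A_t}$, complete the square, and use $e^{u_t^2/(2A_t)}=\eta\sqrt{A_t}/\alpha$.

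Ville's inequality now gives
$$\mathbb P(\exists t\ge1:|D_t|\ge t\hat V_t)\le\mathbb P(Q_\eta^c)+\frac{\alpha e^{\varepsilon}}{2\Phi(z)-1}.$$
Let $\eta\downarrow0$, and then let $\varepsilon\downarrow0$ and $z\to\infty$. ∎
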